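# The price of flattening in hypergraph core-periphery detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to look for a core in a hypergraph is to flatten it to a weighted graph first. This can give poor cores, either because of the graph algorithm or because of the flattening itself. We determine the unavoidable loss. Suppose that hyperedges have at most $r$ nodes, and that a method sees only the total weight of the hyperedges containing each set of at most $t$ nodes. Thus $t=1$ gives the degrees and $t=2$ gives the clique expansion. We prove that the best possible approximation ratio for the core of prescribed size that meets the most hyperedges is $(1+o(1))\sqrt r/(2t)$ as $r/t^2\to\infty$. Its order is the square root of the Linial–Nisan factor $r/t^2$, within which a given core can be evaluated from the same data. We also find the optimal ratio, up to absolute constants, for every concave core objective. For $t\ge2$ we give a deterministic spectral method whose node ranking attains the order $\sqrt r/t$ for all core sizes at once. For minimum cuts, the full factor $r/t^2$ is unavoidable.

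## 1. Introduction

Many networks contain a small set of nodes that takes part in most of the interactions. Finding this core, or ranking the nodes by their closeness to it, is a standard problem in network analysis [4, 17, 19]. When interactions involve groups, the data form a hypergraph, and it is natural to ask that most hyperedges contain a core node [1, 20].

Tudisco and Higham [20] turned this requirement into an optimization problem and solved a relaxation of it by a nonlinear spectral method. They also tested the usual alternative, which replaces each hyperedge by a clique [2] and runs a graph algorithm. They concluded that this recipe is unsatisfactory for core-periphery detection, although it tends to work well for cuts. Their evidence concerns two particular graph algorithms. It leaves open whether a better algorithm could succeed on the same graph, and how much it would help to retain triples or larger groups. These questions belong to a continuing discussion about when higher-order models are needed [7, 18].

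It is known that different hypergraphs can share a clique expansion [13, 21], and that sufficiently sparse random hypergraphs can be reconstructed from it [6]. The distortion that it introduces in cuts has also been studied [14]. The closest result to ours is the approximate inclusion-exclusion theorem of Linial and Nisan [15]; see also [12]. For $t\le\sqrt r$, the intersections of at most $t$ out of $r$ sets determine the size of the union within a factor $\Theta(r/t^2)$, and no better. Their polynomial gives a surrogate for the core objective with this distortion, and optimizing the surrogate gives the ratio $O(r/t^2)$. For the clique expansion this is $O(r)$, which degree ranking already achieves. Downie, Gharesifard and Smith [10] study general submodular maximization from values on small sets. They prove an impossibility result in that generality, and guarantees that depend on curvature. With the whole hypergraph available, the greedy algorithm loses only a constant factor [16].

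We show that choosing a core is quadratically easier than evaluating one. A set of nodes can have far less coverage than the flattening suggests, but only if its nodes share very large hyperedges. Such hyperedges can all be hit with few nodes. Our methods exploit this by building a reservoir of candidates much larger than the core and spreading the core across it.

In §2 we define the price of flattening. In §3 we construct hypergraphs with a common flattening and derive lower bounds. The matching methods are in §4. The relaxed problem of [20] and the cut setting are treated in §5, and §6 concludes. The longer proofs are in Appendix A.

Our contributions are

- the exact asymptotic price $\sqrt r/(2t)$ of flattening to order $t$ (Theorem 4.3), with a lower bound that holds for simple, unweighted, uniform hypergraphs (Proposition 3.3),
- the price for every concave core objective and all $r$ and $t$, up to absolute constants (Theorem 4.4),
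- a deterministic ranking of optimal order for all core sizes, which exists for the clique expansion but not for degrees (Theorem 4.6),
- the price for the relaxed problem of [20] at each fixed order, and for minimum cuts (Theorems 5.1 and 5.2).

## 2. Motivation

Let $H=(V,E)$ have $n$ nodes and hyperedge weights $\xi(e)>0$. We assume that $H$ has *rank* at most $r$, that is, $1\le|e|\le r$ for all $e\in E$. The core quality function of [20] is

$$f(x)=\sum_{e\in E}\xi(e)\,\|x|_e\|_q,\qquad x\ge0. \tag{2.1}$$

At the indicator vector of a set $S$, it has the form

$$c_\phi(S)=\sum_{e\in E}\xi(e)\,\phi(|e\cap S|),$$

with $\phi(j)=j^{1/q}$. We allow any nondecreasing concave $\phi$ with $\phi(0)=0$ and $\phi(1)=1$, interpolated linearly between integers. The case $q=\infty$ gives $\phi(z)=\min\{1,z\}$. We then omit the subscript, so the *coverage* $c(S)$ is the weight of the hyperedges that meet $S$. We write $\mathrm{OPT}_k$ for the maximum of the objective over $|S|\le k$.

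The *flattening of order $t$* is the list of numbers

$$w(I)=\sum_{e\supseteq I}\xi(e),\qquad I\subseteq V,\quad 1\le|I|\le t.$$

For $t=2$ this is the weighted clique expansion together with the degrees. The star expansion, which retains every hyperedge, is not a flattening in this sense.

Let $P$ be a polynomial of degree at most $t$ with $P(0)=0$, and let $1_e$ be the incidence vector of $e$. Then $\sum_e\xi(e)P(1_e)$ is a linear combination of the $w(I)$. We call such a sum *observable*.

A *method of order $t$* receives $V$, $r$, $k$ and the flattening, and returns a possibly random set $S$ with $|S|\le k$. The *price of flattening* $\rho_\phi(r,t)$ is the infimum of the numbers $\rho$ for which some method guarantees

$$\mathrm{OPT}_k\le\rho\;\mathbb E\,c_\phi(S)$$

for all $k$ and all hypergraphs of rank at most $r$. We write $\rho(r,t)$ for coverage. Running time is unrestricted, so lower bounds on the price apply to every algorithm. The methods in §4 nevertheless use a number of arithmetic operations polynomial in $r$ and the size of the flattening.

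A small example shows the difficulty. On $r$ nodes, give weight $1$ to each singleton and to the full set. Alternatively, give weight $4\cdot2^{-r}$ to every nonempty subset. In both hypergraphs, $w(I)=2$ for single nodes and $w(I)=1$ for pairs. Yet the full node set has coverage $r+1$ in the first and less than $4$ in the second.

Throughout, we put

$$L=r/t^2,$$

and we let $s_\phi$ be the solution of

$$s^2\,\phi(L/s)=L. \tag{2.2}$$

Since $\phi(u)/u$ is nonincreasing, the left side is strictly increasing in $s$. We have $s_\phi=1$ for $L\le1$, and $1\le s_\phi\le\sqrt L$ otherwise.

## 3. Hypergraphs with a common flattening

We first extend the example to all orders. The building block is a form of the extremal construction of Linial and Nisan [15]. With $T_t$ the Chebyshev polynomial, define the Fejér polynomial

$$K(\theta)=\frac{1-T_t(1-2\theta)}{2t^2\theta},$$

which has degree $t-1$. For $\theta=\sin^2\vartheta$ we have

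$$K(\theta)=\Big(\frac{\sin t\vartheta}{t\sin\vartheta}\Big)^2=1-\frac2{t^2}\sum_{a,b=1}^t\sin^2\big((a-b)\vartheta\big).$$

Using $|\sin j\vartheta|\le|j\sin\vartheta|$, we obtain

$$\max\{0,\,1-2t^2\theta\}\le K(\theta)\le\min\{1,\,1/(t^2\theta)\},\qquad 0\le\theta\le1. \tag{3.1}$$

**Lemma 3.1.** *There are finitely supported signed measures $\nu=\nu^+-\nu^-$ on $(0,1]$ with*

$$\int\theta\,d\nu=1,\qquad\int\theta^j\,d\nu=0\quad(2\le j\le t), \tag{3.2}$$

*of each of the following two kinds:*

*(a) both $\nu^+$ and $\nu^-$ have mass at most $t^2$;*

*(b) $\int(1+t^2\theta)\,d|\nu|\le22t^2$.*

*Proof.* Let $\theta_a=\sin^2(\pi a/2t)$. Give $\theta_a$ the mass $2(-1)^{a-1}/\theta_a$ for $1\le a<t$, and give $\theta_t=1$ the mass $(-1)^{t-1}$.

If $R$ is a polynomial of degree less than $t$, then $R(\sin^2(\vartheta/2))$ is a cosine polynomial of degree less than $t$. Hence $\sum_{a=0}^{2t-1}(-1)^aR(\theta_a)=0$. Since $\theta_{2t-a}=\theta_a$, this says that $\int\theta R(\theta)\,d\nu=R(0)$, which gives (3.2).

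Take $R=t^2K$. Then $\theta_aR(\theta_a)$ is $1$ for odd $a$ and $0$ for even $a$, so $\nu^+$ has mass $t^2$. The masses alternate in sign and decrease in size, so $\nu^-$ has no more. This proves (a).

For (b), take the measure just constructed for the order $2t$, and multiply it by $K$. Since $K(0)=1$ and $\deg K=t-1$, (3.2) holds. The total variation is at most $8t^2$. The nodes now satisfy $\theta_a\ge(a/2t)^2$, so (3.1) gives $\int\theta\,d|\nu|\le\sum_{a\ge1}8/a^2<14$. ∎

Given such a measure, we define two hypergraphs on $N$ nodes. The *bunched block* gives each nonempty set $e$ the weight

$$\int\theta^{|e|}(1-\theta)^{N-|e|}\,d\nu^+.$$

The *spread block* is defined in the same way from $\nu^-$, and then weight $1$ is added to every singleton. In the bunched block, $w(I)=\int\theta^{|I|}d\nu^+$. By (3.2), the two blocks therefore have the same flattening of order $t$.

Now take disjoint sets $V_1,\dots,V_G$ of $N$ nodes each. Let $H_g$ carry the spread block on $V_g$ and the bunched block on every other $V_h$. All the $H_g$ have the same flattening.

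**Theorem 3.2.** *For all $r,t\ge1$ and all $\phi$,*

$$\rho(r,t)\ge\frac{\sqrt r}{2t}-\frac14,\qquad\rho_\phi(r,t)\ge\frac{s_\phi}{45}.$$

*Proof.* Take $N=k=r$. In $H_g$, the set $V_g$ has value at least $r$. The output of a method has the same distribution for every $g$. It therefore suffices to bound the value of a fixed set $S$, with $|S|\le r$, on average over $g$. The added singletons contribute at most $r/G$ to this average.

For coverage, use the measure (a). The remaining weight in each block is at most $t^2$. With $G=\lceil\sqrt L\rceil$, the average is at most

$$r/G+Gt^2\le t^2(2\sqrt L+1).$$

The first bound follows, because $L/(2\sqrt L+1)\ge\sqrt L/2-1/4$.

For general $\phi$, use the measure (b). By Jensen's inequality, the remaining contribution is at most

$$\sum_h\int\phi\big(\theta|S\cap V_h|\big)\,d|\nu|\le G\int\phi(\theta r/G)\,d|\nu|\le22t^2G\,\phi(L/G).$$

The last step uses $\phi(\theta u)\le(1+t^2\theta)\phi(u/t^2)$. With $G=\lceil s_\phi\rceil\le2s_\phi$, equation (2.2) bounds the average by $45r/s_\phi$. ∎

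Many variants of the clique expansion weight a hyperedge according to its size. On uniform hypergraphs they all carry the same information, so the next result covers them too.

**Proposition 3.3.** *Let $r\ge t+2$. The bounds of Theorem 3.2, evaluated at $r-t-1$ in place of $r$, hold even when the input is restricted to simple, unweighted, $r$-uniform hypergraphs.*

*Proof.* Start from $H_1,\dots,H_G$ with $N=k=r-t-1$ and weights $\xi_g$. Put weight on the empty set so that all total weights agree. Equality of the flattenings and of the totals is a rational linear system. After an arbitrarily small perturbation on the same supports, we may thus assume that the weights are rational. After scaling, all the numbers $m_g(e)=\xi_g(e)/\binom r{|e|}$ are integers.

We pad the hyperedges using a classical orthogonal array [8]. Take a prime $Q$ larger than $r$ and all the $m_g(e)$, and add the node set $Z=\{1,\dots,r\}\times\mathbb F_Q$. Replace each $e$ by all the sets

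$$e\cup\{(j,R(j)):j\in J\}.$$

Here $J\subseteq\{1,\dots,r\}$ has size $r-|e|$, and $R$ is a polynomial over $\mathbb F_Q$ of degree $t$ with leading coefficient in $\{1,\dots,m_g(e)\}$. These $\xi_g(e)Q^t$ sets are distinct, because $|J|\ge t+1$.

Let $I\subseteq V$ and $I'\subseteq Z$, with $|I|+|I'|\le t$. If two nodes of $I'$ share a first coordinate, no hyperedge contains $I'$. Otherwise, the number of hyperedges containing $I\cup I'$ is $Q^{t-|I'|}$ times

$$\sum_{e\supseteq I}\xi_g(e)\binom{r-|e|}{|I'|}\Big/\binom r{|I'|}. \tag{3.3}$$

This is the weighted sum of a polynomial of degree at most $t$ in $1_e$, so it does not depend on $g$. The new hypergraphs therefore share a flattening.

Nodes of $Z$ have degree $O(Q^{t-1})$. Hence a set $S$ of at most $k$ nodes has value $Q^tc_\phi(S\cap V)+O(Q^{t-1})$. Let $Q\to\infty$. ∎

## 4. Core detection from a flattening

Put

$$\ell=\max\{1,\lfloor t/2\rfloor\},\qquad\Lambda=\lceil r/\ell^2\rceil,\qquad\text{so that}\quad L\le\Lambda\le9L+1.$$

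When a node set $U$ is fixed, we call $z_e=|e\cap U|$ the *load* of $e$. The flattening cannot distinguish small loads from one another, but it can detect loads beyond $\Lambda$.

**Lemma 4.1.** *For each $\Gamma\ge\Lambda$ there is a polynomial $\psi_\Gamma$ of degree at most $\ell-1$ with*

$$\frac12\,\frac\Gamma{\Gamma+z}\le\psi_\Gamma(z)\le\frac\Gamma{\Gamma+z},\qquad0\le z\le r.$$

*Proof.* Take

$$\psi_\Gamma(z)=\frac34\,\frac\Gamma{\Gamma+z}\Big(1-\frac{T_\ell(1-2z/r)}{T_\ell(1+2\Gamma/r)}\Big).$$

The bracket vanishes at $z=-\Gamma$, so this is a polynomial. By convexity, $T_\ell(1+2\Gamma/r)\ge1+2\ell^2\Gamma/r\ge3$. The bracket therefore lies in $[2/3,4/3]$ for $0\le z\le r$. ∎

Given finitely many numbers $\mu_j\ge0$ and $\Gamma_j\ge\Lambda$, we build a *reservoir of size $m$* as follows. Start with $U=\emptyset$, and $\min\{m,n\}$ times add a node $i\notin U$ that maximizes

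$$\sum_{e\ni i}\xi(e)\sum_j\mu_j\,\psi_{\Gamma_j}(z_e)^2. \tag{4.1}$$

This score is observable, since $2\ell-1\le t$. Optimizing an auxiliary function of the loads, in place of the objective, is in the spirit of Filmus and Ward [11]. Define

$$\omega(z)=\sum_j\mu_j\Big(\frac{\Gamma_j}{\Gamma_j+z}\Big)^2,\qquad\Omega(z)=\sum_j\mu_j\frac{\Gamma_jz}{\Gamma_j+z},\qquad M=\sum_e\xi(e)\,\Omega(z_e),$$

where the loads in $M$ refer to the final reservoir.

**Lemma 4.2.** *Every node $o$ outside the final reservoir satisfies $\sum_{e\ni o}\xi(e)\,\omega(z_e)\le8M/m$.*

*Proof.* Let $\Delta_i(U)=\sum_{e\ni i}\xi(e)\omega(|e\cap U|)$. This decreases as $U$ grows, and the score (4.1) lies between $\Delta_i(U)/4$ and $\Delta_i(U)$. Let $U_l$ consist of the first $l$ chosen nodes $v_1,\dots,v_l$. Then

$$\Delta_o(U_m)\le\Delta_o(U_l)\le4\Delta_{v_{l+1}}(U_l),\qquad0\le l<m.$$

Summing over $l$ gives $m\Delta_o(U_m)\le4\sum_e\xi(e)\sum_{z=0}^{z_e-1}\omega(z)$. Finally, $\omega(z)\le2(\Omega(z+1)-\Omega(z))$, because every $\Gamma_j\ge1$. ∎

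The *standard reservoir* uses the single pair $\mu=1/\Lambda$, $\Gamma=\Lambda$. For it, $M=\sum_e\xi(e)z_e/(\Lambda+z_e)$, and every set $O$ of at most $k$ nodes satisfies

$$\sum_{e:\,z_e\ge\Lambda}\xi(e)\le2M,\qquad c(O\setminus U)\le\Big(2+\frac{32k\Lambda}m\Big)M. \tag{4.2}$$

The second bound follows from the first and Lemma 4.2, since $\omega(z)\ge1/(4\Lambda)$ for $z\le\Lambda$.

We can now state the main result. Its proof, and those of Theorems 4.4 and 4.6, are given in Appendix A.

**Theorem 4.3.** *As $L=r/t^2\to\infty$, uniformly in $t$,*

$$\rho(r,t)=\big(1+O(L^{-1/8})\big)\,\frac{\sqrt r}{2t}.$$

*With $\varepsilon=L^{-1/8}$, $\alpha=2L^{-1/2}$ and $\beta=L^{-3/4}$, this ratio is attained by the following scheme.*

- *Build the standard reservoir $U$ of size $m=\lceil kL^{5/8}\rceil$.*
- *For $i\in U$, compute the discounted degree $D_i=\sum_{e\ni i}\xi(e)K(z_e/r)$.*
- *Set $u_i=\min\{\alpha,D_i/\lambda\}$, with $\lambda>0$ chosen so that $\sum_iu_i=(1-2\varepsilon)k$. If there is no such $\lambda$, set $\lambda=0$ and $u_i=\alpha\,1_{\{D_i>0\}}$.*
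- *Make $k$ independent draws. Each gives $i\in U$ with probability $(\beta+u_i)/k$, and nothing otherwise. Return the nodes drawn.*

In particular, the clique expansion improves on the degree sequence by an asymptotic factor of exactly two. The same reservoir idea determines the price for all concave objectives.

**Theorem 4.4.** *For all $r,t\ge1$ and all $\phi$,*

$$s_\phi/45\le\rho_\phi(r,t)\le646\,s_\phi.$$

**Corollary 4.5.** *For $1\le q\le\infty$, the price of maximizing (2.1) over cores of prescribed size is*

$$\Theta\Big(1+(r/t^2)^{\frac{q-1}{2q-1}}\Big),$$

*with absolute constants and with exponent $1/2$ at $q=\infty$. Thus, for fixed $q>1$, a bounded ratio is possible if and only if $t=\Omega(\sqrt r)$.*

*Proof.* For $u\ge1$, the interpolated function $\phi(u)$ lies between $u^{1/q}/2$ and $u^{1/q}$. So for $L\ge1$, equation (2.2) gives $s_\phi^{2-1/q}\asymp L^{1-1/q}$. ∎

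These methods are randomized, and they need to know $k$. In practice one wants a single reproducible ranking. Here the clique expansion is much more useful than the degrees.

**Theorem 4.6.** *Let $t\ge2$. From the flattening of order $t$, one can deterministically compute an ordering of the nodes whose initial segments $S_k$ satisfy*

$$\mathrm{OPT}_k\le C\,(1+\sqrt r/t)\;c(S_k)\qquad\text{for all }1\le k\le n,$$

*where $C$ is an absolute constant. For $t=1$, the best ratio of a deterministic method is exactly $r$.*

The method selects columns of a reweighted clique expansion so as to control a spectral norm. Its guarantee carries over to graded core scores such as those of [17].

**Corollary 4.7.** *Let $a_1\ge\dots\ge a_n\ge0$. Assigning these scores along the ordering of Theorem 4.6 maximizes $\sum_e\xi(e)\max_{i\in e}x_i$, over all assignments of the same scores, within the factor $C(1+\sqrt r/t)$.*

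*Proof.* With $a_{n+1}=0$, the objective of an ordering is $\sum_k(a_k-a_{k+1})c(S_k)$. ∎

It is worth comparing this with ranking by a graph core score. Take $t=2$ and two blocks of $r$ nodes from the example in §2, one spread and one bunched. Double the weights in the bunched block. The clique expansion then consists of two cliques, with edge weights $1$ and $2$.

Any method that ranks the heavier clique first loses a factor of at least $r/8$ at $k=r$. The graph method of [19] does this, since its score is constant on each clique and increases with the edge weight. So the failure observed in [20] has two worst-case sources. A factor of order $\sqrt r$ is lost by the flattening, and a further factor of at least this order is lost by the graph algorithm.

## 5. Comparison with the relaxed problem and with the cut setting

### 5.1. The relaxed problem

The nonlinear spectral method of [20] maximizes (2.1) subject to $\|x\|_p=1$. We define the price of flattening for this problem as in §2, with a feasible vector as output.

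**Theorem 5.1.** *Let $1<q\le p<\infty$ and $\kappa=(q-1)/(pq)$. The price of flattening to order $t$ lies between $(r/t^2)^\kappa/45$ and $2r^\kappa$. The upper bound is attained by $x_i\propto d_i^{1/(p-1)}$, where $d_i=w(\{i\})$ is the degree.*

*Proof.* Normalize this $x$, and let $D=\|d\|_{p/(p-1)}$, so that $d_i=Dx_i^{p-1}$. By Hölder's inequality on each hyperedge,

$$f(x)\ge r^{1/q-1}\sum_id_ix_i=r^{1/q-1}D.$$

Let $y$ be feasible, and let $J=\{i:y_i>r^\kappa x_i\}$. Then

$$f(y)\le r^\kappa f(x)+\sum_{i\in J}d_iy_i\le r^\kappa f(x)+r^{-\kappa(p-1)}D\le2r^\kappa f(x).$$

For the lower bound we may assume $L\ge1$. Use $H_1,\dots,H_G$ with $N=r$ and the measure (b). The optimum in each is at least $r^{1-1/p}$. By Jensen's inequality, a feasible $x$ has value in $H_g$ at most

$$\|x|_{V_g}\|_1+\Big(\int\theta^{1/q}\,d|\nu|\Big)\sum_h\|x|_{V_h}\|_q.$$

The integral is at most $22t^{2-2/q}$, since $\theta^{1/q}\le t^{-2/q}(1+t^2\theta)$. By Hölder's inequality, the average over $g$ is at most

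$$r^{1-1/p}G^{-1/p}\big(1+22\,G\,L^{1/q-1}\big).$$

Take $G=\lceil L^{1-1/q}\rceil$. ∎

Thus, for each fixed order, no method improves on a power of the degree by more than a constant factor in the relaxed objective. For the values $p=11$ and $q=10$ used in [20], the exponent is $9/110$, against $9/19$ in Corollary 4.5. The value of the relaxation is much less sensitive to flattening than the quality of the core.

### 5.2. The cut setting

The all-or-nothing cut of a proper nonempty set $S$ is the weight of the hyperedges meeting both $S$ and its complement. Here the price is the best guaranteed ratio of the expected cut returned to the minimum cut.

**Theorem 5.2.** *Let $r,t\ge2$. On connected, weighted, $r$-uniform hypergraphs, the price of flattening for the minimum cut is $\Theta(1+r/t^2)$.*

*Proof.* Put $a=|e\cap S|$ and $b=|e\setminus S|$. The sum

$$\Lambda^{-2}\sum_e\xi(e)\,ab\,\psi_\Lambda(a)\psi_\Lambda(b)$$

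is observable, since $2\ell\le t$. An uncut hyperedge contributes nothing. A cut hyperedge has $\max\{a,b\}\ge r/2\ge\Lambda/2$, so it contributes between $\xi(e)/(12(\Lambda+1))$ and $\xi(e)$. Minimizing this sum over $S$ gives the upper bound.

For the lower bound, take disjoint hyperedges $X_0,\dots,X_G$, each of size $r$ and weight $r$. On $r-1$ nodes of each $X_h$ with $h\ge1$, place a block built from the measure (a). Add weight on the empty set so that both kinds of block have the same total. Complete each set $e$ of a block with $r-|e|$ nodes of $X_0$, dividing its weight equally among all the choices.

As in (3.3), the flattening does not depend on which kind of block is used. Let block $g$ be bunched and all the others spread. The minimum cut is then at most $t^2$.

A fixed cut either splits some $X_h$, or separates some $X_h$ from $X_0$. In either case it costs at least $r-1$ for all but at most one value of $g$. Averaging over $g$ and letting $G\to\infty$ shows that the price is at least $(r-1)/t^2$. ∎

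In the worst case, then, the contrast observed in [20] is reversed. The price for cuts has the order of the square of the price for cores.

## 6. Conclusion

We set out to measure how much of the core of a hypergraph survives flattening. The main findings are that

- a flattening of order $t$ costs $\sqrt r/(2t)$ asymptotically, so no fixed order is adequate for large hyperedges,
- this price is far below both the error in evaluating a core and the worst-case loss of the graph ranking in [19],
- the clique expansion gains only a factor of two over degrees for randomized methods, but a factor of order $\sqrt r$ for deterministic ones.

These are worst-case statements, and we have not optimized the constants in Theorems 4.4 and 4.6. We do not determine the leading constant for deterministic methods, their price for finite $q$, or the exact dependence on $t$ in Theorem 5.1.

## Appendix A. Proofs of the main results

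The lower bounds in Theorems 4.3 and 4.4 are those of Theorem 3.2. Below, $O$ is an optimal set of at most $k$ nodes, and $\mathrm{ALG}$ is the expected value of the output. We may assume that $E$ is nonempty.

### A.1. Proof of Theorem 4.3

Let $L$ be large enough that $\alpha\le\varepsilon\le1/4$. The $D_i$ are observable, because $\deg K=t-1$. The draws are well defined, because $\beta m\le2\varepsilon k$ and $\sum_iu_i\le(1-2\varepsilon)k$. The output meets $e$ with probability at least $1-\exp(-x_e)$, where

$$x_e=\beta z_e+\sum_{i\in e\cap U}u_i.$$

Since $\beta\ge1/L\ge1/\Lambda$ and $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, we have $\mathrm{ALG}\ge M$. Hence (4.2) gives

$$c(O\setminus U)\le\big(2+320\,\varepsilon\sqrt L\big)\,\mathrm{ALG}. \tag{A.1}$$

Call $e$ *heavy* if $z_e\ge\varepsilon L$, and *light* otherwise. A heavy hyperedge has $x_e\ge1/\varepsilon$, so it is hit with probability at least $1-\varepsilon$. The heavy hyperedges therefore have total weight at most $2\,\mathrm{ALG}$.

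Assign each light hyperedge that meets $O\cap U$ to one node $o(e)\in e\cap O\cap U$. Let $a_o$ be the weight assigned to $o$. Then

$$c(O\cap U)\le2\,\mathrm{ALG}+\sum_oa_o. \tag{A.2}$$

By (3.1), $K$ is nonnegative, and $K(z_e/r)\ge1-2\varepsilon$ on light hyperedges. So $a_o':=(1-2\varepsilon)a_o\le D_o$.

Put $P_e=(z_e/L)K(z_e/r)$. By (3.1), $0\le P_e\le\min\{1,z_e/L\}$. Let $y_e=P_e+u_{o(e)}$ if $e$ is assigned, and $y_e=P_e$ otherwise. We claim that $e$ is hit with probability at least $(1-\varepsilon)y_e$.

For heavy $e$ this holds because $y_e\le1$. For light $e$ we have $y_e\le x_e$, since $P_e\le\beta z_e$, and also $y_e\le\varepsilon+\alpha\le2\varepsilon$. The claim then follows from $1-e^{-y}\ge y(1-y/2)$.

Summing the claim over $e$, and using $\sum_e\xi(e)P_e=L^{-1}\sum_{i\in U}D_i$, we obtain

$$\frac{\mathrm{ALG}}{1-\varepsilon}\ge\frac1L\sum_{i\in U}D_i+\sum_ou_oa_o. \tag{A.3}$$

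For the first term, the choice of $\lambda$ gives $\sum_iD_i\ge\lambda\sum_iu_i=(1-2\varepsilon)\lambda k$. This also holds when $\lambda=0$. For the second term, we have

$$u_oa_o'\ge\alpha a_o'-\lambda/L.$$

This is clear if $u_o=\alpha$ or $D_o=0$. Otherwise, $u_oa_o'\ge(a_o')^2/\lambda\ge\alpha a_o'-\alpha^2\lambda/4$, and $\alpha^2/4=1/L$.

There are at most $k$ nodes $o$, and $u_oa_o\ge(1-2\varepsilon)u_oa_o'$. The right side of (A.3) is thus at least

$$(1-2\varepsilon)\Big(\frac{\lambda k}L+\alpha\sum_oa_o'-\frac{\lambda k}L\Big)=(1-2\varepsilon)^2\alpha\sum_oa_o.$$

Combining this with (A.1) and (A.2) gives

$$\mathrm{OPT}_k\le\Big(\frac{\sqrt L}{2(1-2\varepsilon)^3}+4+320\,\varepsilon\sqrt L\Big)\mathrm{ALG}.\qquad∎$$

### A.2. Proof of Theorem 4.4

By concavity, we may write

$$\phi(u)=\sum_{j=1}^r\lambda_j\min\{j,u\}\quad(0\le u\le r),\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=1.$$

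Let $s=\lceil s_\phi\rceil$. Build a reservoir $U$ of size $m=sk$ with

$$\Gamma_j=\max\{\Lambda,js\},\qquad\mu_j=\lambda_jj/\Gamma_j.$$

If necessary, pad $U$ to size $m$ with fictitious isolated nodes. Return the real nodes of a uniformly random $k$-subset $S$ of $U$.

Let $Z=|e\cap S|$ and $\bar z=\mathbb EZ=z_e/s$. Hyperedges with $z_e=0$ contribute nothing to the next two estimates. For the others, concavity gives $\phi(Z)\ge Z\phi(z_e)/z_e$. Hence

$$c_\phi(O\cap U)\le c_\phi(U)\le s\,\mathrm{ALG}. \tag{A.4}$$

Next, $\mathbb EZ^2\le\bar z+\bar z^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\min\{j,Z\}\ge\mathbb E\frac{jZ}{j+Z}\ge\frac{j\bar z^2}{\mathbb E[Z(j+Z)]}\ge\frac{j\bar z}{j+1+\bar z}\ge\frac12\,\frac{jz_e}{\Gamma_j+z_e}.$$

Summing with weights $\xi(e)\lambda_j$ gives $M\le2\,\mathrm{ALG}$.

It remains to treat $O'=O\setminus U$. For each $e$ and $j$,

$$\min\{j,|e\cap O'|\}\le\frac{2jz_e}{\Gamma_j+z_e}+|e\cap O'|\,1_{\{z_e<\Gamma_j\}}. \tag{A.5}$$

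Put $\gamma=\Lambda/\phi(\Lambda/s)$, so that $\gamma\ge s$. We claim that

$$\sum_j\lambda_j1_{\{z<\Gamma_j\}}\le4\gamma\,\omega(z). \tag{A.6}$$

If $z<\Lambda$, the left side is $1$, while

$$4\omega(z)\ge\sum_j\mu_j=\frac1\Lambda\sum_j\lambda_j\min\{j,\Lambda/s\}=\frac1\gamma.$$

If $z\ge\Lambda$, every $j$ counted on the left has $\Gamma_j=js>z$. It therefore contributes at least $\lambda_j/(4s)$ to $\omega(z)$. This proves (A.6).

Now sum (A.5) with weights $\xi(e)\lambda_j$, and apply (A.6) and Lemma 4.2. This gives $c_\phi(O')\le2M+32\gamma M/s$. With (A.4) and subadditivity,

$$\mathrm{OPT}_k\le(s+4+64\gamma/s)\,\mathrm{ALG}.$$

Finally, $\gamma/s$ is the value at $\Lambda/s$ of $\chi(u)=u/\phi(u)$. This function is nondecreasing and satisfies $\chi(10u)\le10\chi(u)$. If $L\ge1$, then $\Lambda\le10L$, so $\gamma/s\le10\chi(L/s_\phi)=10s_\phi$. If $L<1$, then $\Lambda\le10$, so $\gamma/s\le10$. The ratio is at most $646s_\phi$. ∎

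### A.3. Proof of Theorem 4.6

We need a column selection lemma. Bounds of this type are known [5, 9]. We include a proof by the barrier method of Batson, Spielman and Srivastava [3].

**Lemma A.1.** *Let $b_1,\dots,b_m$ be vectors in a Euclidean space, with $\sum_i\|b_i\|^2=\tau$, and let $k\ge1$. From their Gram matrix one can deterministically select at most $k$ of them so that every $v$ orthogonal to the selected vectors satisfies*

$$\sum_i\langle v,b_i\rangle^2\le\frac{2\tau}k\,\|v\|^2.$$

*Proof.* Assume $\tau>0$ and put $\eta=1/(2\tau)$. After $j$ selections, project all the vectors onto the orthogonal complement of those selected. On that subspace, let $\Sigma=\sum_ib_ib_i^\top$, using the projected vectors. We maintain

$$Y=\mathrm{Id}-j\eta\Sigma\succ0,\qquad\operatorname{tr}W\le\tau,\qquad\text{where }W=\Sigma Y^{-1}.$$

This holds for $j=0$. If $\Sigma=0$, we stop.

Otherwise, let $Y'=Y-\eta\Sigma=Y(\mathrm{Id}-\eta W)$ and $W'=\Sigma Y'^{-1}=W(\mathrm{Id}-\eta W)^{-1}$. All these matrices commute. Since $\eta\|W\|\le1/2$, we have $Y'\succ0$ and $\operatorname{tr}W'\le2\tau$. Consequently,

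$$\operatorname{tr}W'-\operatorname{tr}W=\eta\operatorname{tr}(WW')\le\eta\operatorname{tr}(W'^2)\le\frac{\operatorname{tr}(W'^2)}{\operatorname{tr}W'}. \tag{A.7}$$

For a nonzero $b=b_i$, the compression of $Y'$ to $b^\perp$ is positive definite. Its inverse, extended by zero, is

$$Y'^{-1}-\frac{Y'^{-1}bb^\top Y'^{-1}}{b^\top Y'^{-1}b}.$$

Selecting $b$ therefore lowers the trace from $\operatorname{tr}W'$ by

$$\frac{b^\top Y'^{-1}\Sigma Y'^{-1}b}{b^\top Y'^{-1}b}.$$

Over all $i$, these numerators sum to $\operatorname{tr}(W'^2)$ and the denominators sum to $\operatorname{tr}W'$. By (A.7), the best choice restores the invariant for $j+1$. After $k$ steps, $Y\succ0$ gives $\|\Sigma\|\le2\tau/k$. ∎

Let $t\ge2$ and fix $k$. We construct a set $S$ of at most $2k+1$ nodes with

$$\mathrm{OPT}_k\le(73+12\sqrt\Lambda)\,c(S). \tag{A.8}$$

Let $U$ be the standard reservoir of size $m=k\Lambda$, and write $\psi=\psi_\Lambda$. By (4.2), $c(O\setminus U)\le34M$.

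*Step 1: hitting the loaded hyperedges.* Consider $k$ independent draws, each giving $i\in U$ with probability $1/m$ and nothing otherwise. Let $Z_e$ count the draws in $e$, with multiplicity, and put $h_e=Z_e\psi(z_e)$.

The sum $\sum_e\xi(e)(2h_e-h_e^2)$ is observable, since $2\ell\le t$. It is at most the coverage of the drawn set, since $2h-h^2$ is at most $1$ and vanishes at $h=0$.

We have $\mathbb EZ_e=z_e/\Lambda$ and $\mathbb EZ_e^2\le z_e(\Lambda+z_e)/\Lambda^2$. By Lemma 4.1,

$$\mathbb E[2h_e-h_e^2]\ge\frac{z_e\psi(z_e)}\Lambda\Big(2-\psi(z_e)\frac{\Lambda+z_e}\Lambda\Big)\ge\frac12\,\frac{z_e}{\Lambda+z_e}.$$

The conditional expectations of the sum are observable too. Fixing the draws one at a time, we obtain a set $S'$ with $|S'|\le k$ and $c(S')\ge M/2$.

*Step 2: column selection.* Give $\mathbb R^E$ the inner product

$$\langle a,b\rangle=\sum_e\xi(e)\psi(z_e)a_eb_e.$$

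For $i\in U$, let $b_i$ be the indicator of the hyperedges containing $i$. The Gram matrix of these vectors is observable, since $\ell+1\le t$. Put $\delta_i=\|b_i\|^2=\langle\mathbf1,b_i\rangle$. By Lemma 4.1, $\sum_{i\in U}\delta_i\le\Lambda M$.

Choose $i_0\in U$ with the largest $\delta_i$, and define

$$b_i'=b_i-(\delta_i/\delta_{i_0})\,b_{i_0}.$$

Then $\langle\mathbf1,b_i'\rangle=0$. Also $\|b_i'\|^2\le2\delta_i$, because $\langle b_i,b_{i_0}\rangle\ge0$. Apply Lemma A.1 to the $b_i'$, and let $S''$ be the set of selected indices. Put $S=S'\cup S''\cup\{i_0\}$.

Let $v$ be the indicator of the hyperedges that meet $S$. This vector is unknown to the method, but $\|v\|^2\le c(S)$. For $i\in U$, let $a_i=\langle\mathbf1-v,b_i\rangle$, which is the discounted weight of the uncovered hyperedges containing $i$.

We have $a_i=0$ for all $i\in S$, and in particular for $i_0$. Therefore

$$\langle v,b_i'\rangle=-\langle\mathbf1-v,b_i'\rangle=-a_i.$$

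So $v$ is orthogonal to the selected vectors, and Lemma A.1 gives

$$\sum_{i\in U}a_i^2\le\frac{4\Lambda M}k\,c(S).$$

A hyperedge meeting $O\cap U$ either meets $S$, or has $z_e\ge\Lambda$, or is counted in some $a_o$, $o\in O\cap U$, with $\psi(z_e)\ge1/4$. By (4.2) and the Cauchy–Schwarz inequality,

$$c(O\cap U)\le c(S)+2M+4\sum_{o\in O\cap U}a_o\le c(S)+2M+8\sqrt{\Lambda M\,c(S)}.$$

Adding $c(O\setminus U)\le34M$ and using $M\le2c(S)$ proves (A.8).

*Step 3: the ordering.* List a node of maximum degree first. Then list the sets just constructed for $k=1,2,4,\dots$ up to $n$, omitting repetitions, followed by any remaining nodes. The set for $k$ lies within the first $6k$ positions.

For $6\le j\le n$, choose the power of two $k$ with $6k\le j<12k$. By subadditivity and (A.8),

$$\mathrm{OPT}_j\le12\,\mathrm{OPT}_k\le12\,(73+12\sqrt\Lambda)\,c(S_j).$$

For $j<6$, the first node alone gives a ratio of at most $5$. Since $\Lambda\le9L+1$, the first assertion follows.

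Finally, let $t=1$. The $k$ nodes of largest degree have degree sum at least $\mathrm{OPT}_k$. Each hyperedge is counted at most $r$ times in this sum, so the ratio $r$ is attained.

Conversely, present a deterministic method with $2r$ nodes of degree $1$ and with $k=r$. Extend its output to a set $X$ of $r$ nodes. The hypergraph consisting of $X$ and the $r$ remaining singletons, all with weight $1$, has these degrees. On it, the output has coverage at most $1$, while $\mathrm{OPT}_r=r$. ∎
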